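# Universal Computation and Undecidable Invasion in a Two-Strategy Spatial Prisoner's Dilemma

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the deterministic prisoner's dilemma on the square lattice. Each agent either cooperates or defects and plays with its four nearest neighbors, and all agents simultaneously imitate the most successful agent in their neighborhood. We prove that this game can simulate every Turing machine whenever T+3P < 2R+2S, apart from two payoff ties. Up to boundary cases, this includes all payoffs for which a finite cluster of cooperators can spread without bound. For the payoffs of Nowak and May it covers all 1 < b < 2 except b = 4/3 and b = 3/2. The machine is encoded in a stationary, spatially periodic population, and its input in finitely many mutants. Consequently, for each of these payoffs it is undecidable whether a single mutant in a given stationary periodic population affects only finitely many agents, and predicting the game on a finite periodic lattice is P-complete.

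## 1 Introduction

Nowak and May [1, 2] showed that unconditional cooperators can persist among defectors if the agents sit on a lattice and imitate successful neighbors. Their cellular automaton has become a standard model for the evolution of cooperation [3]. Schweitzer, Behera and Mühlenbein [4] analyzed its nearest-neighbor version. They asked when the strategies coexist, what determines the size of the domains, and whether the pattern eventually becomes stationary. By comparing local payoffs they divided the parameter space into five regions. In their simulations, region A gives nearly stationary domains of cooperators, region B spatial chaos, and region C small static clusters.

Recent work includes local instability thresholds [5] and, for eight neighbors, an exact description of the front growing from one defector [6]. This leaves open whether the long-run effect of a perturbation can be determined in general.

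Two earlier results limit prediction in enlarged versions of the model. Grim [7] proved that conquest by one strategy is undecidable for finite configurations in an infinite background, using a larger set of specially chosen strategies of the iterated game. Chatterjee, Ibsen-Jensen, Jecker and Svoboda [8] proved PSPACE-hardness for the prisoner's dilemma on subgraphs of a grid, where the graph is part of the construction.

We show that neither additional strategies nor a designed graph are needed for universal computation. The game of [4] is itself universal in region A, in region B, and in the part of region C where cooperators can spread. To our knowledge this is the first such result for the two-strategy game on the homogeneous lattice. It shows that the question of stationarity has no algorithmic answer, even in regions where simulations appear to freeze.

Our signals can be used only once and compute by blocking one another. This idea, and the word "ladder", come from the work of Griffeath and Moore on Life without Death [9]. Infinite prepared backgrounds have been used in the same way for Langton's ant [10] and for sandpiles [11]. The new part is the realization of the signals and their interactions in the prisoner's dilemma.

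Sect. 2 states the results. Sect. 3 reduces them to the existence of wires and five components. These are built for regions A and B in Sect. 4, and for the remaining region in Sect. 5. Every local claim is checked by hand from Table 1; no computer simulation is used.

## 2 Model and results

### 2.1 The cellular automaton

Each cell of Z² holds a cooperator (C) or a defector (D). The *level* of a cell is the number of cooperators among its four nearest neighbors. At level s, a cooperator and a defector earn, respectively,

$$a_1^s=\frac{sR+(4-s)S}{4},\qquad a_0^s=\frac{sT+(4-s)P}{4}.$$

In each generation, every agent adopts the strategy of the highest earner among itself and its four neighbors. The new state of a cell therefore depends only on cells within distance 2.

Throughout we assume

$$T>R>P\ge S,\qquad T+3P<2R+2S, \tag{1}$$

and we exclude two ties:

$$2T+2P\ne 3R+S,\qquad 3T+P\ne 4R. \tag{2}$$

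The last inequality in (1) says that a₀¹ < a₁². If instead a₀¹ > a₁², no finite cluster of cooperators can spread without bound. Indeed, if all cooperators satisfy x+y ≤ n, those on the line x+y = n have level at most 2 and cannot convert a defector beyond it. The same holds in the other three diagonal directions.

### 2.2 Local form of the update rule

Both payoffs increase with s, and a₀ˢ > a₁ˢ for s ≥ 1. From (1),

$$a_0^2=2a_0^1-a_0^0<2a_1^2-a_1^0=a_1^4 .$$

Moreover, a₀² > a₁³ implies a₀³ = 2a₀²−a₀¹ > 2a₁³−a₁² = a₁⁴. Only three automata therefore occur.

Suppose both strategies are present among a cell and its four neighbors. Let M be the highest level of a cooperator among these five cells, and m ≥ 1 the highest level of a defector. Table 1 gives the new state.

| Region | Condition | The cell becomes C exactly for (M,m) = |
|---|---|---|
| A | a₀² < a₁³, a₀³ < a₁⁴ | (2,1), (3,1), (4,1), (4,2), (3,2), (4,3) |
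| B | a₀² < a₁³, a₀³ > a₁⁴ | (2,1), (3,1), (4,1), (4,2), (3,2) |
| C′ | a₀² > a₁³ | (2,1), (3,1), (4,1), (4,2) |

*Table 1. The update rule under (1) and (2).*

Regions A and B are those of [4], and C′ is the part of their region C satisfying (1). For the Nowak–May payoffs (R,S,T,P) = (1,0,b,0), the three regions are 1 < b < 4/3, 4/3 < b < 3/2 and 3/2 < b < 2.

### 2.3 Main results

A configuration is *stationary* if the update leaves it unchanged. It is *periodic* if it is invariant under a nonzero horizontal and a nonzero vertical translation. To *switch* an agent is to reverse its strategy at time 0.

**Theorem 1.** *Assume (1) and (2). For every Turing machine one can construct a stationary periodic configuration, and for every input word w a set F_w of O(|w|+1) agents, such that the following holds after switching F_w.*

*(a) If the machine halts on w, only finitely many agents ever change strategy. In regions A and C′ the configuration becomes stationary again.*

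*(b) If the machine does not halt on w, the defectors that eventually become permanent cooperators form a set of positive lower density in Z².*

*For the empty word, F_w is a single agent.*

**Corollary 2.** *Fix any payoffs satisfying (1) and (2).*

*(i) Given a stationary periodic configuration and one agent, it is undecidable whether switching that agent affects only finitely many others.*

*(ii) There is one fixed stationary periodic configuration for which the same question, for a given finite set of agents, is undecidable.*

*(iii) Given a configuration on a finite square lattice with periodic boundary conditions, an agent, and a time t in unary, deciding whether that agent cooperates at time t is P-complete under logarithmic-space reductions.*

## 3 From signals to computation

### 3.1 Components and wires

A *network* is a directed graph drawn in the plane without crossings. Each edge carries at most one signal, and each vertex is one of five components.

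- A **source** emits a signal if a designated agent is switched.
- A **sink** absorbs a signal.
- A **fork** passes its input to two outputs.
- A **merge** passes a signal from either of two inputs to its output, provided that at most one input ever receives a signal.
- A **veto** has a main input, a control input and an output. A main signal passes if no control signal ever arrives. It is stopped if a control signal arrived at least K generations earlier. A control signal produces no output, but turns a designated defector into a permanent cooperator.

Here K is a constant. Sects. 4 and 5 prove the following.

**Proposition 3.** *In each of the regions A, B and C′:*

*(1) The five components are realized by finite patterns in a sea of defectors. With their wires attached, they are stationary until a signal arrives or the source is switched. They react in bounded time, and their changes stay in a bounded area.*

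*(2) Wires are stationary chains of straight pieces in two perpendicular directions, with left and right bends. A piece can be lengthened by any multiple of 3 cells, which adds a proportional travel time. Any output can be joined to any input by a wire that stays within bounded distance of a prescribed, sufficiently large, polygonal route in these directions.*

*In A and C′, used components and wires become stationary again.*

This lets us prescribe travel times. Take a periodic network with periodic positive integer weights τ(e) on its edges. Draw the edges as polygonal routes in the two wire directions, magnify the drawing by a large multiple L of 6, and insert the components and wires periodically. Since the rule has range 2, well separated parts do not interact.

Each edge has length O(L), and it has its own free square of side proportional to L. By folding the wire inside this square, we can obtain any travel time between c₁L and c₂L² up to a bounded error. With λ = ⌊L^{3/2}⌋ we can therefore make the travel times

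$$\lambda\,\tau(e)+O(1), \tag{3}$$

where the error is independent of L. The resulting configuration is stationary and periodic, and the construction is effective.

### 3.2 Clocked gates

A bit is the presence or absence of a signal. We build gates that receive one or two data bits from below and a *clock* signal c from the left. They emit their result upward and pass the clock to the right.

Fork the clock into a lower and a middle horizontal track. The lower track passes through vetoes controlled by the data bits x₁ and x₂, and then carries

$$u=c\wedge\neg(x_1\vee x_2).$$

For a gate with one input, omit x₂. A copy of u goes up and controls a veto on the middle track, which then carries

$$v=c\wedge\neg u=c\wedge(x_1\vee x_2).$$

Send a copy of v upward, and merge the two tracks on the right. If the clock arrives, exactly one of u and v is present, so the merge is legal and reproduces the clock. This is an OR gate.

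For a NOR gate, fork off a third, upper track. Let the copy of v veto it, and lead this track upward as the result. Neither drawing contains a crossing, and neither gate emits anything without the clock.

Every Boolean map has a layered plane circuit of such gates, with inputs and outputs in any prescribed order. To remove crossings we use the standard device [12]. With n = NOR(x,y), the equivalence x⊙y equals NOR(NOR(x,n), NOR(n,y)), which is a plane circuit. With z = x⊙y, the circuits x⊙z = y and z⊙y = x then exchange x and y. One-input OR gates carry bits through layers.

Finally, lead the clock through the first layer from left to right, through the second from right to left using mirrored gates, and so on. After the last layer it enters the control input of an otherwise unused veto. We call the designated defector of that veto the *marker*.

### 3.3 Simulation of a Turing machine

**The tiles.** Divide the plane into tiles (i,j). A single clock signal moves rightward in even rows and leftward in odd rows. On visiting (i,j), it evaluates a fixed Boolean map, depending on the parity of j, on two bit strings:

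- a *message* from the preceding tile of the row;
- a *symbol* from tile (i,j−1).

A string that was never sent reads as zero. The tile sends a new symbol upward. It then passes the clock and a nonzero message to the next tile of the row, or passes the clock to (i,j+1), or emits no clock. The two outgoing clocks are ordinary output bits of the circuit.

This is a plane network. In a rightward tile, put the lateral clock input at the bottom of the left side, and the other clock input at the left of the bottom side. They are then adjacent and can be merged. The merged clock crosses the message bits through one-input OR gates, and so reaches the left end of the first layer. Leftward tiles have the mirrored layout. We also merge a source into the clock and into each incoming symbol bit.

**The computation.** Nonzero symbols encode a tape letter, together with the machine state if the head is on that cell. Each row copies the tape from the row below. If the machine's next move is in the direction of the row, the move is executed, and the message carries the new state to the next tile.

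A tile that reads a nonzero message and the zero symbol treats its cell as a new blank cell and passes the clock upward. A tile that reads a halting state emits no clock. The zero message and the zero symbol occur together only at the start, and they are read as a blank cell holding the head in its initial state.

The set F_w switches the clock source of tile (0,0) and the symbol sources that write w in tiles (1,0), …, (|w|,0). Each tile is visited at most once, and row −1 is never visited. Hence every merge receives at most one signal. At least one machine step is executed in every two consecutive completed rows, and each completed row is one tile longer than the previous one.

**The timing.** Number the edges that start in a tile as e₁, e₂, …, subject to three conditions.

- Each edge comes after the edges of the tile that feed it.
- At every veto, the control edge comes before the main edge, if it starts in this tile.
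- The two outgoing clock edges come last.

Such an order exists: treat the gates in the order in which the clock visits them, and list each main edge just before the output edge of its veto. Put τ(e_k) = 2ᵏ.

Measure time from the moment at which the clock enters the tile or its source is switched. Suppose that all data signals destined for the tile have entered it, or have had their sources switched, by then.

A main signal on e_k descends from the clock. By (3), it arrives no earlier than λ2ᵏ − O(1). Within the tile, the corresponding control signal uses only edges of smaller index, so it arrives no later than λ(2ᵏ−2) + O(1). For large L the difference exceeds K, and every veto works as specified.

The same estimate shows that all data outputs reach their destinations before the outgoing clock reaches the next tile. A tile receives data only from its own sources and from tiles visited earlier. The supposition therefore holds for every visited tile, by induction.

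**Proof of Theorem 1.** If the machine halts, only finitely many components and wires receive signals, and Proposition 3 gives (a). Otherwise the visited tiles fill a cone of positive opening angle. Each of their markers becomes a permanent cooperator, which gives (b). ∎

**Proof of Corollary 2.** For (i), use the halting problem on empty input. For (ii), use a universal machine.

The problem in (iii) is in P by direct simulation. Given a language in P, choose a machine that runs forever on words in the language and halts within q(|w|) steps on all other words, where q is a polynomial. Put J = 2q(|w|)+2. The marker of tile (0,J) changes exactly when w is in the language. In that case it changes by a time t = O(J(J+|w|)).

Take a finite periodic lattice whose side is a multiple of the periods and exceeds a sufficiently large constant times t. Up to time t, the marker behaves as it does on Z². The instance consists of a fixed repeated pattern and the switches F_w, so it can be written in logarithmic space. ∎

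## 4 Signals on domain borders (regions A and B)

In the figures, `#` is a cooperator, while `.` and `o` are defectors. Letters name individual cells, and diagonal borders continue outside the window. A *cross* is a cooperator together with four cooperating neighbors. An isolated cross is stationary in all three regions.

### 4.1 Fuses

A *core* is a diagonal rectangle of cooperators,

$$\alpha\le x+y\le\beta,\qquad \gamma\le y-x\le\delta,$$

where α, β, γ, δ have equal parity and each side has at least 20 cells. Each corner is a single cell, called a *tip*.

The outside cells having two neighbors in the core form four diagonal lines, which we call *fuses*. A fuse cell is *lit* if it cooperates.

**Lemma 4.** *Along a straight side, the only change in one generation is that every unlit fuse cell next to a lit one becomes lit.*

*Proof.* Let the core be x+y ≤ 0. The fuse cells, on x+y = 1, have level 2. Cells on x+y = 2 have level at most 2. Hence m ≤ 2 everywhere, and core cells survive because M = 4.

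A fuse cell has M ≥ 3 exactly when it or a consecutive fuse cell is lit. Otherwise it has M = m = 2.

A defector on x+y = 2 that touches a lit cell has M = 2. It also has m = 2, because it either has level 2 or touches an unlit fuse cell. So it remains a defector. ∎

A signal is a front of lit cells moving along a fuse. We use two building blocks.

- A *bar* is a core with one unlit and three lit fuses.
- A *square* is a core with two adjacent unlit fuses and two lit ones. We take its sides at least twice as long as the width of a bar.

Where two initially lit fuses meet, we also make the cell beyond the tip a cooperator. This corner is stationary: that cell has level 1, and the adjoining borders are straight. Every end of an unlit fuse will be placed in one of the arrangements below.

```
        (a) junction        (b) veto
  y     x = -3..3           x = -4..5
  5                         . . o # # # # # o .
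  4     o # # # # # o       . . . o # # # o . .
  3     . o # # # o .       . # . . o # o . . .
  2     . . p # q . .       # # # . . k . . # .
  1     . . . g . . .       . # . . g . . # # #
  0     . . l # r . .       . . . l # r . . # .
 -1     . o # # # o .       . . o # # # o . . .
 -2     o # # # # # o       . o # # # # # o . .
```

*Figure 1. The cells `o` are unlit fuse cells. All named cells are shown as defectors.*

### 4.2 Junctions and wires

A *junction* consists of two cores with tips at (0,0) and (0,2), as in Fig. 1(a). Four fuses end there, at l, r, p and q. Initially at most one of these fuses on each core is lit.

**Lemma 5.** *While at most two of the four fuses are lit, the others stay unlit. Once three are lit up to the junction, a signal leaves along the fourth. Only fuse cells and g ever change.*

*Proof.* As long as the two cells (±1,1) defect, all five named cells have level 2. Then (±1,1) have M ≤ 2. If one of them has level 1, it touches an unlit named cell and so has m = 2. Thus both defect forever, and the argument of Lemma 4 applies to all unnamed cells.

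An unlit named cell needs M ≥ 3 to become lit. If the lit fuses belong to different cores, both tips have level at most 2 and nothing happens. If two belong to the same core, g becomes lit, but the other tip reaches only level 2. In both cases (±1,1) have level at most 2, so no lit cell is lost.

Among three lit fuses, two belong to the same core. So g is lit at the latest one generation after the third signal arrives. Consider the first time at which g and three end cells are lit. The tip next to the fourth end cell has level 3, and the cell (±1,1) next to it has level 2. The fourth end cell thus has (M,m) = (3,2). It becomes lit and then lights its successor. ∎

In region A all five named cells then have M = 4 and stay lit. In region B they keep flickering, which by the lemma affects nothing else.

A **wire** is a chain of bars linked by junctions. At each junction, both bars contribute one lit and one unlit fuse, so a signal passes in either direction.

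A signal arriving at l can leave through q or through p, depending on which is unlit. In the first case it goes straight, and the core changes from its right to its left. In the second it turns away from the core, and the core stays on the same side. Together with their mirror images, these moves give both turns and let us choose the side of the core.

Bars have arbitrary length. Hence we can join any two terminals whose fuses have the same *color*, meaning the parity of x+y.

A **sink** is a junction whose second core is replaced by a cross centered at (0,3). The proof of Lemma 5 still applies, and at most two fuses are ever lit. A **source** is a bar with a sink at one end. It is started by switching a cell in the middle of its unlit fuse.

### 4.3 The veto

Fig. 1(b) shows two squares with tips (0,0) and (1,3), and two crosses centered at (−3,2) and (4,1). The pattern is stationary, and it is invariant under (x,y) ↦ (1−x, 3−y).

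Suppose a signal reaches l while the upper fuses are unlit. The tip (0,0) then has level 2, so g has (M,m) = (2,1) and becomes lit. The cell (−1,1) remains a defector, because its neighbor (−2,1) has level 2. The cells (1,1) and (0,2) touch no cooperator of level above 1 at this stage. The tip now has level 3, so r becomes lit and the signal leaves. The corner is then stationary.

By symmetry, a signal arriving at (2,3) while the lower fuses are unlit lights k and then (0,3). From then on, the defector (0,2) has level 2. A later signal at l leaves g with M = m = 2 and is stopped for good.

We use the lower square as the main line and the upper square as the control line, which continues to a sink. This is a **veto**, with designated defector k.

### 4.4 The relay

```
        (a) region A              (b) region B
  y     x = -3..6                 x = -4..4
  6     . . # . # . . . . o       . . . o # # # # .
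  5     . # # # # # . . o #       . . . . o # # . .
  4     . . # . # . . o # #       . . . . . z . . .
  3     . . . . . . o # # #       . # . . N . . # .
  2     . . W H E z # # # #       # # # W H E # # #
  1     . . . g . . # # # #       . # . . g . . # .
  0     . . l # r . . # # #       . . . l # r . . .
 -1     . o # # # o . . # #       . . o # # # o . .
 -2     o # # # # # o . . #       . o # # # # # o .
```

*Figure 2. Initially g, W, H, E and, in (b), N cooperate, while l, r and z defect.*

Both patterns in Fig. 2 contain a square with tip (0,0), two crosses and an output bar.

- In (a), the crosses are centered at (±1,5). The core of the bar has tip (3,2). Its lit fuse is (3,1), (4,0), …, and its unlit fuse is (3,3), (4,4), ….
- In (b), the crosses are centered at (±3,2). The core of the bar has tip (1,5). Its lit fuse is (2,5), (3,6), …, and its unlit fuse is (0,5), (−1,6), ….

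**Lemma 6.** *Each pattern is stationary in its region. A signal arriving at l or r leaves along the other fuse of the square, and it also starts a signal on the output bar.*

*Proof.* In (a), the defector (0,4) has level 3 and keeps (0,3) from converting. The crosses survive because M = 4. The cells g, W, H, E have M = 3 and m ≤ 2, while z and (2,1) have M = m = 2. The bar does not touch the diagonal x+y = 2, so it does not disturb the right fuse of the square.

In (b), all cooperators have M = 4 and m ≤ 2. The defectors z and (2,4) are held by their neighbors (1,3) and (2,3), which have level 2.

In both patterns, every other defector touching a cooperator has M ≤ m. So both are stationary.

Let the signal arrive at time 0. The named cells that cooperate are as follows.

| Region, input | t = 0 | t = 1 | t = 2 | t ≥ 3 |
|---|---|---|---|---|
| A, l | l g W H E | l r H E | l r g | l r g z |
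| A, r | r g W H E | l r W H | l r g z | l r g z |
| B, l | l g W H E N | r H E N | l r | l r g z |
| B, r | r g W H E N | l W H N | l r z | l r g z |

We verify the rows for input l. Apart from z, the rows for input r are their mirror images.

At time 0 the defector (−1,1) has level 3. It converts g and W, and in region B also l. In region A, l survives with (M,m) = (4,3). The tip (0,0) has level 3, so r becomes lit.

At time 1 the remaining cells among H, E, N have M = 1 in region A, and M = m = 2 in region B. They therefore disappear. In region B, l is relit from its fuse. The cell g is relit one generation after l and r are both lit.

The cells (±1,1) always have M ≤ 2 and never convert. In (a), they have level at least 2 except at time 1, when g is a defector of level 2. In (b), their neighbors (±2,1) have level 2 throughout.

For either input, z has (M,m) = (2,1) as soon as E has disappeared, and it converts. The other defector in front of the bar's corner stays. In (b), the cell (2,4) is held by (2,3). In (a), the cell (2,1) is held at every step by (1,1) or (2,0).

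Once z cooperates, the tip of the bar has level 3 and lights the output fuse. All remaining defectors are covered by Lemma 4 or have M ≤ m. ∎

### 4.5 Fork and merge

A relay with input l is a **fork**. In region B all its fuses have the same color, and we use that color throughout the network. In region A the output bar has the opposite color. There, a relay whose fuse r leads to a sink changes the color of a wire wherever this is needed.

A relay with inputs l and r would be a merge, except that the signal also runs backward along the unused input. We stop it with a *valve*. Fork a wire, and lead its two branches to the two unlit fuses of a square. Let these fuses meet an outgoing bar at a junction.

A forward signal lights both fuses. Together with the lit fuse of the bar this makes three, so the signal passes. A backward signal makes only two, so by Lemma 5 it stops.

A relay with a valve on each input, joined to it by bars only, is therefore a **merge**. This proves Proposition 3 for regions A and B.

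## 5 Signals on growing and collapsing clusters (region C′)

In region C′, Table 1 reads as follows. A cell with m ≥ 3 becomes D. A cell with m = 2 becomes C only if M = 4. A cell with m = 1 becomes C if M ≥ 2. Fuses no longer work, so we use a different mechanism.

### 5.1 Growth and pinning

Define the *ladder*

$$\Lambda(n)=\{(x,y):x\le n,\ y\in\{0,1\}\}\ \cup\ \{(3i,-1),(3i,2):3i<n\}.$$

We call its cells in rows −1 and 2 *spurs*.

**Lemma 7.** *In a sea of defectors, Λ(n) becomes Λ(n+1). Suppose that (3,0) or (3,1) is the nearest cell of a cross, or a spur of a ladder in columns 4 and 5. Then the growth continues up to Λ(1), which is stationary.*

*Proof.* Cooperators up to one column beyond the last spurs have M = 4 and m ≤ 2, so they survive. Defectors beside a spur have level 2, so neither they nor their defecting neighbors convert. Defectors beyond a spur have M = 1.

Further ahead, all defectors have level at most 1. The cooperators there survive and convert the two cells in front of the ladder. When 3 divides n, they also convert (n,−1) and (n,2).

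With the obstacle, the cells (2,0) and (2,1) have level at most 1 until column 1 is filled. Then one of them has level 2, and both have M = m = 2. ∎

In the second case we say that the end is *pinned*. A finite ladder pinned at both ends is stationary.

### 5.2 Collapse

A *reflector* is a cross centered at (3i+2, 4), beside the path of a growing ladder.

**Lemma 8.** *A ladder that reaches a reflector collapses backward by three columns every two generations. The collapse leaves nothing behind, except for one cross if it reaches a pinned end.*

*Proof.* Take the reflector centered at (2,4). The growth is undisturbed up to Λ(2). Fig. 3 shows this state and the next four generations.

```
  y    Λ(2)        next        X           Y           X shifted
  3    ......#..   ......#..   ......#..   ......#..   ......#..
  2    .#..#....   .#..#....   .#..#....   .#.......   .#.......
  1    #######..   ######.#.   #####....   ###.#..#.   ##.......
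  0    #######..   ########.   ######.##   ######...   ###.##...
 -1    .#..#....   .#..#....   .#..#..#.   .#..#....   .#..#....
```

*Figure 3. Columns −4 to 4. Only the lowest cell of the reflector is shown.*

1. The defector (2,2) has level 2 and converts (2,1), which has M = 3. The front advances.
2. Now (2,1) has level 3 and converts its three cooperating neighbors. The cell (3,0) has level 2. It survives and converts (4,0) and (3,−1). This gives X.
3. In X, the defectors (2,0) and (4,−1) have level 2 and remove the three detached cooperators, while (3,1) converts. The cell (0,1) now has level 3 only. So (−1,2), which has level 2, converts (−1,1) and (0,2). This gives Y.
4. In Y, the isolated cooperator (3,1) disappears. The defector (−1,1) has level 3 and converts its three cooperating neighbors.

Apart from the unchanged reflector, the result is X shifted three columns to the left. Steps 3 and 4 do not involve the reflector, so they repeat.

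If the ladder in X has a pinned end in column −1, step 3 leaves the cross centered at (0,0) and the isolated cell (3,1). The latter disappears. ∎

### 5.3 Release of a second ladder

Let a vertical ladder be pinned from below by the spur (0,−1) of a horizontal ladder. It occupies columns {0,1} or {−1,0}, and its front is in row −3. Let the reflector of the horizontal ladder lie above it, on the opposite side, and far to the right.

**Lemma 9.** *The horizontal ladder collapses undisturbed. The vertical ladder then grows upward across its former track, in the same columns and with the same sequence of spur rows.*

*Proof.* Let time 0 be the last frame of Fig. 3. Until then the spur (0,−1) is present. The vertical ladder stays pinned and affects levels only in rows y ≤ −2. In row −2 these levels are at most 2, which changes none of the steps of Lemma 8.

The spur is gone at time 1, and at time 2 the vertical ladder fills row −2. At time 2, the only remains of the horizontal ladder with x ≥ −4 are (−3,0), (−2,0) and (−3,−1). They leave only (−3,1) at time 3, and nothing at time 4.

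In columns {0,1}, these remains are too far away to matter, and Lemma 7 applies.

In columns {−1,0}, the defector (−2,−1) has level 2 at time 2, so only (0,−1) is added at time 3. Then (−1,−1) has level 2, and it removes (0,−1) and (−1,−2) at time 4. Next, (−1,−2) has level 2 and removes (0,−2) at time 5. The ladder is now back in its initial position with nothing in front of it, and Lemma 7 applies. ∎

Since both positions are covered, the lemma also holds for a collapse coming from the left.

### 5.4 Wires and components

A signal is a collapse. A **wire** is a chain of ladders, each perpendicular to the previous one. Each ladder has its *head* pinned by a spur of the previous ladder and its other end pinned by a cross. Its reflector lies a fixed distance beyond the previous ladder. Distinct joints, ends and reflectors are kept at least 20 cells apart.

When the previous ladder collapses, the head is released and grows to its reflector. The ladder then collapses along its whole length and releases the next one. The next ladder may be attached on either side, provided the reflector is put on the other side. So wires turn both ways.

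It remains to check alignment modulo 3. Let ρ be the half-integer transverse coordinate of a ladder's axis, and let σ be the longitudinal coordinate of its spurs. For the next ladder,

$$\rho'\equiv\sigma\pm\tfrac12,\qquad \sigma'\equiv\rho+\tfrac32 \pmod 3,$$

where Lemma 9 allows either sign. Two bends thus add 1 or 2 to each of ρ and σ, independently, and four bends reach every pair of residues. Lengths can be changed by multiples of 3, so any two terminals can be joined.

The components are now as follows.

- A **sink** is a ladder that pins no other ladder.
- A **fork** is a ladder that pins two.
- A **source** is a ladder with a reflector, whose head is pinned by a cross. Switching the center of this cross creates a defector of level 4. The cross disappears in one generation, and the head is released.
- A **merge** is a ladder whose two ends are pinned by the two input ladders. It has a reflector beyond each of them, both on the same side, and it pins the output ladder on the other side. Either input makes it collapse and release the output. By Lemma 8, the collapse ends in a cross and leaves the unused input intact.
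- In a **veto**, the control signal releases a ladder that has no reflector and grows until a cross pins it. Its path crosses the gap between the head of the main ladder and that ladder's reflector, with one spur in the pinning position of Lemma 7. Without a control signal, the main ladder reaches its reflector and collapses as usual. After a control signal, it is pinned on the way and never collapses. Any cell in the path of the control ladder serves as the designated defector.

All these patterns are stationary before and after use. This proves Proposition 3 for region C′, and it completes the proofs of Theorem 1 and Corollary 2.

## 6 Conclusion

Comparing local payoffs, as in [4], determines which cellular automaton a payoff matrix defines. Under (1) and (2), each of the three resulting automata is computationally universal. No algorithm can therefore decide, for all stationary periodic populations, whether the response to one mutant stays bounded. This holds in the chaotic region B, and equally in region A, where random initial conditions appear to settle quickly.

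The backgrounds used here are specially constructed. The theorem makes no claim about random initial conditions, or about finite clusters in a pure sea of defectors. Our components also work only once, so we do not obtain the PSPACE-hardness that [8] proves on subgraphs of the grid. Whether it holds on the full finite lattice remains open.
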